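# Nobody Has to Buy Just One: Recovering Separated Prices from Noisy Totals of Random Baskets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $M$ transaction totals $y=Ap+\eta$ with $\|\eta\|_\infty<\delta$. The prices $p$, their number $N$ and the binary basket matrix $A$ are unknown. Fleder and Shah recover them under two assumptions: every product is bought alone at least once, and all $2^N$ subset sums of $p$ are more than $2\delta N$ apart.

We show that for random baskets no product needs to be bought alone. Suppose that baskets have between $s\ge2$ and $N/2$ products, that they are nearly uniform given their size, and that a constant fraction have the fixed size $s$. Then $N^{s/2+\varepsilon}$ totals suffice, with high probability, to find $N$ exactly and $p$ within $O(\delta)$ in polynomial time. This holds for every price vector whose subsets of *constant* size are a *constant* multiple of $\delta$ apart, a condition that random prices meet with $O(\log N)$ bits of precision. The baskets are recovered exactly if sets as large as the baskets are also separated. Fleder and Shah's separation condition ensures this for baskets of up to $cN$ products.

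For bounded baskets and random prices, a second algorithm trades precision and time for samples. With $O(N)$ bits, the order of precision that the earlier theorem requires, it uses an optimal $O(N\log N)$ totals and time $2^{O(N)}$.

**Keywords:** Blind Compressed Sensing; Hidden Subset Sum; Transaction Data; Random Hypergraphs

## 1 INTRODUCTION

A card statement records what a customer paid and omits what the customer bought. Fleder and Shah [10] showed that a large collection of such totals can reveal both the price list and the contents of each purchase. Their method sorts the totals and declares a new price whenever a total is not a sum of the prices already found.

That method can only find prices that occur among the totals. Side dishes and accessories may never be sold alone, and a seller with a minimum order size has no single-item sales at all. Lattice methods can dispense with such sales, but they need totals accurate to a number of digits that grows polynomially with $N$.

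We ask whether prices can be found efficiently when no total is a price and each total carries only $O(\log N)$ bits. For random baskets they can. Suitable sums and differences of a few baskets cancel almost completely, leaving one product minus another. The resulting values stand out because they recur in independent batches of transactions.

| Result | Baskets | Totals | Bits of precision | Time |
|---|---|---|---|---|
| Fleder–Shah [10] | arbitrary, each product sold alone | at least $N$ | at least $N$ | exponential in the bits |
| Coron–Gini [8] | uniform subsets, exact modular sums | $\mathrm{poly}(N)$ | $\Omega(N^2)$ | polynomial |
| Theorem 2 | random, size $s$ | $N^{s/2+\varepsilon}$ | $O(\log N)$ | polynomial |
| Theorem 3, $t\ge\log N$ | random, size $s$ | $O(N(N/t)^{s/2-1}\log N)$ | $O(t\log(N/t))$ | exponential in the bits |

*Table 1. Comparison for random prices. The last two rows specialize our theorems to uniform baskets of a fixed size $s\ge2$.*

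### 1.1 Problem Statement

Transaction $i$ has a basket $B_i\subseteq[N]$, whose indicator $1_{B_i}$ is row $i$ of $A$. With $p(B)=\sum_{j\in B}p_j$, we observe

$$y_i=p(B_i)+\eta_i,\qquad |\eta_i|<\delta,\qquad i\in[M]. \tag{1}$$

The noise may depend arbitrarily on $A$ and $p$. We seek $N$, $A$ and an approximation of $p$, up to relabelling of the products.

The main theorem of [10] assumes the *Signature Condition*, that every singleton occurs as a basket. It also assumes

$$|p(U)-p(U')|>2\delta N\quad\text{for all distinct }U,U'\subseteq[N]. \tag{2}$$

Inequality (2) forces $\max_jp_j/\delta\ge2^N$. The running time in [10] is polynomial in $M$ and $\|y\|_\infty/\delta$, so this bound is exponential in $N$.

### 1.2 Contributions

**Recovery without single-item sales.** Theorem 2 replaces the Signature Condition by a sampling assumption under which singletons never occur. It finds the prices in polynomial time, for worst-case prices and noise. Its separation hypothesis keeps only polynomially many of the inequalities in (2) and lowers their margin from $2\delta N$ to $O(\delta)$. It uses roughly the square root of the number of possible $s$-product baskets.

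**A tradeoff between samples and precision.** Theorem 3 treats bounded baskets whose prices are separated on multisets of $O(t)$ items. It uses relations among $O(t)$ totals, and its sample size falls to $O(N\log N)$ as $t$ grows. Proposition 4 shows that slightly below this sample size no relation of that length exists.

The theorem of [10] is deterministic, whereas ours need random baskets, so they do not contain it. The exponent of our polynomial running time depends on $s$ and $\varepsilon$. We report no experiments.

### 1.3 Related Work

Behr and Munk [2, 3] prove stable recovery for unknown designs over finite alphabets. Their separability assumption is the Signature Condition, and they also separate all subset sums. Murray and Tanner [14] recover an unknown sparse binary matrix from many measurement vectors whose coefficients have distinct subset sums. Selfridge and Straus [19] study recovery from the exact list of all $\binom Ns$ sums.

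The closest algorithms without singletons concern the hidden subset sum problem. Nguyen and Stern [15] find the linear relations among the totals by lattice reduction and then look for a binary basis. Coron and Gini give heuristic [7] and provable [8] polynomial-time versions, at the precision shown in Table 1. Other work starts from more information: the column space of a sparse matrix [5, 20], or the list of intersecting baskets [6]. We know of no earlier polynomial-time guarantee for (1) from a sparse sample, without singletons, at inverse-polynomial noise.

Several ingredients are borrowed.

- The scale $N(N/t)^{s/2-1}$ is known from short even covers in hypergraphs [9, 12].
- We find cancelling baskets with the spread lemma [1, 11, 16], in Bell's quantitative form [4].
- Lemma 6 is an elementary relative of Rudin's inequality [18].
- Intersecting a difference set with its translates is used in sparse phase retrieval [13].
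- Algorithm 2 follows the two-stage plan of [15], and its second stage is information-set sampling [17].

## 2 ALGORITHMS: FINDING $N$, $p$, $A$ WITHOUT SINGLETONS

We divide all prices and totals by $\delta$ and round the totals to integers. In the algorithms and proofs, therefore, $\delta=1$ and $|y_i-p(B_i)|\le2$. For a set $Q$ of integers, $kQ$ denotes the set of sums of $k$ elements of $Q$, with repetition allowed. An algorithm aborts if a step cannot be carried out.

### 2.1 Description

A *signed sum* of a batch is the sum of $t$ of its totals minus the sum of $t$ others, taken from $2t$ different transactions.

**Algorithm 1.**

1. *Scale.* Let $T$ be the first index with $|y_T-y_i|\le4$ for some $i<T$. Put $m=\lceil T^{1+1.05/(st)}\rceil$.
2. *Differences.* Read three further batches of $m$ totals. Let $L$ consist of $0$ and the integers that lie within $r$ of a signed sum of each batch.
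3. *Anchors.* Draw $x_1$ uniformly from $L$ and put $Q_1=\{x\in L:\operatorname{dist}(x-x_1,L)\le3r\}$. Draw $x_2$ uniformly from $Q_1$ and put $Q=\{x\in Q_1:\operatorname{dist}(x-x_2,L)\le3r\}$.
4. *Offset.* Read $\lceil\log T\rceil$ further totals. Find $Q'\in\{Q,-Q\}$ and an integer $\theta$ such that at least $R$ of them lie within $s+3$ of $\theta+sQ'$.
5. *Pruning.* Read $\lceil T^{(2+\varepsilon)/s}\rceil$ further totals. Keep $x\in Q'$ if at least $R$ of them lie within $2r'$ of $\theta+x+(s-1)Q'$.
6. *Prices.* Round the numbers $x+\theta/s$, for kept $x$, to integers. Sort them and cut the list at gaps larger than $K/2$. Output one number from each piece as an entry of $\hat p$.
7. *Baskets.* For each $i$, output a set $B$ with $|B|\le S$ and $|y_i-\hat p(B)|\le2+SK/4$.

The second algorithm uses longer relations and combines them by linear algebra.

**Algorithm 2.**

1. *Relations.* Put $\ell=4sSt$. Compute the orthogonal complement $V$ of
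$$\mathcal U=\{u\in\mathbb Z^M:\ \|u\|_1\le\ell,\ |\langle u,y\rangle|\le2\ell\},$$
and put $\hat N=\dim V$.
2. *Candidates.* Repeat $\hat N^{C_2}$ times: draw a uniform set $I$ of $\lceil C_1\hat N\log\hat N\rceil$ transactions. If $\{x\in V:x_I=0\}$ is a line spanned by a binary vector, record that vector.
3. *Output.* The columns of $\hat A$ are the distinct recorded vectors with inclusion-minimal support. Choose $\hat p$ with $\|\hat A\hat p-y\|_\infty\le2$ by linear programming.

### 2.2 Parameters

The input $S$ bounds the basket size. In Algorithm 1 we may assume $\varepsilon\le1/5$, and we set

$$t=\lceil1/\varepsilon\rceil,\qquad r=4t+1,\qquad r'=2rs+s+5,\qquad R=3s+30.$$

In Algorithm 2, $t$ is an input. The constants $K,C_1,C_2$ are fixed in the proofs. Neither algorithm is given $N$.

### 2.3 Implementation

A batch has at most $M^{2t}$ signed sums. In Step 4 it suffices to try offsets near a total minus an element of $sQ'$. Thus Steps 1–6 of Algorithm 1 take time polynomial in the input length. Step 7 can use enumeration, which is polynomial for fixed $S$. For any $S$ it can use the usual subset-sum dynamic program, which is polynomial in $M$ and $\|y\|_\infty$.

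For Step 1 of Algorithm 2, use states $(i,\lambda,\sigma)$ with $i\le M$, $\lambda\le\ell$ and $|\sigma|\le\ell\|y\|_\infty$. A state represents the vectors $u\in\mathbb Z^i$ with $\|u\|_1=\lambda$ and $\sum_{k\le i}u_ky_k=\sigma$. We store at most $M+1$ of them that have the same affine hull as the whole set.

Appending a fixed coordinate is an affine map, so each list is obtained from earlier lists by Gaussian elimination. The lists with $i=M$ and $|\sigma|\le2\ell$ have the same linear span as $\mathcal U$. Hence, for $t\le M$, Algorithm 2 is polynomial in $M$ and $\|y\|_\infty$.

## 3 MAIN RESULTS

### 3.1 Guarantees

"With high probability" means with probability $1-o(1)$ as $N\to\infty$, uniformly over admissible prices, basket laws and noise. The probability is over the baskets and the algorithm's independent coins.

**Condition 1 (Sampling Condition).** The baskets are independent with a common law $\mu$, and:

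- **(a)** $\mu(B)\ge\Lambda^{-1}N^{-s}$ for every set $B$ of $s$ products;
- **(b)** basket sizes lie between $s$ and $S$, where $S\le N/2$, and given the size $k$ no basket has probability above $\Lambda/\binom Nk$.

For example, draw a size from any law on $\{s,\dots,S\}$ with constant mass at $s$, and then draw a uniform basket of that size.

**Theorem 2.** *Fix $s\ge2$, $\Lambda\ge1$ and $\varepsilon>0$. There is a constant $K=K(s,\varepsilon)$ with the following property. Assume Condition 1, $M\ge N^{s/2+\varepsilon}$, and*

$$|p(U)-p(U')|>K\delta\quad\text{for all distinct }U,U'\text{ of size at most }K. \tag{3}$$

*Then the following hold with high probability.*

1. *Steps 1–6 of Algorithm 1 return, in polynomial time, exactly $N$ prices with $\|\hat p-p\|_\infty\le K\delta/4$.*
2. *If distinct sets of size at most $S$ also differ in price by more than $KS\delta$, then Step 7 returns $A$. It takes polynomial time for fixed $S$, and time polynomial in $M$ and $\|y\|_\infty/\delta$ in general.*

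For large $N$, (2) implies (3). It also implies the hypothesis of part 2 whenever $S\le2N/K$. For such baskets, Theorem 2 recovers $N$ and $A$ under the price hypothesis and the notion of running time of [10], although no product is ever sold alone.

**Theorem 3.** *Fix $2\le s\le S$ and $\Lambda\ge1$. There is a constant $K$ such that the following holds for every integer $1\le t\le N/(2s)$. Let the baskets be independent with a common law that satisfies Condition 1(a). Suppose that they have at most $S$ products and contain any given product with probability at most $\Lambda/N$. Assume*

$$|\langle z,p\rangle|>Kt\delta\quad\text{for all }z\in\mathbb Z^N\text{ with }0<\|z\|_1\le Kt, \tag{4}$$

$$M\ge K\,N^{1+1/(2t)}(N/t)^{s/2-1}\log N .$$

*Then with high probability Algorithm 2 returns $N$, $A$ and $\hat p$ with $\|\hat p-p\|_\infty\le Kt\delta$, in time polynomial in $M$ and $\|y\|_\infty/\delta$.*

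Theorem 3 allows strongly correlated baskets, such as popular bundles. Its hypothesis (4) concerns multisets and is not implied by (2).

To obtain Table 1, take independent uniform prices in $[0,1]$. A fixed nonzero integer vector $z$ has $|\langle z,p\rangle|\le\Delta$ with probability at most $2\Delta$. Hypothesis (3) involves $N^{O(1)}$ vectors. Hypothesis (4) involves at most $\binom{2N+Kt}{Kt}=(N/t)^{O(t)}$ vectors. By a union bound, they hold with high probability once $\log(1/\delta)$ exceeds a constant times $\log N$ and $t\log(N/t)$, respectively.

### 3.2 Need for the conditions

Consider uniform baskets of size $s$.

*Precision.* Two baskets whose prices differ by less than $2\delta$ can produce the same total. Distinguishing all baskets therefore requires $\Omega(\log N)$ bits.

*Price error.* The bound $\delta$ of [10] is unattainable without singletons. The vector $v=(2-\frac1s,-\frac1s,\dots,-\frac1s)$ has $\|Av\|_\infty\le1$. So for every $\delta'<\delta$, both $p+\delta'v$ and $p-\delta'v$ are consistent with $y=Ap$.

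*Sample size.* By the coupon collector bound, $\Omega(N\log N)$ baskets are needed before every product has been bought. Theorem 3 attains this order at $t=\lfloor N/(2s)\rfloor$. For smaller $t$, a standard first-moment calculation gives the following.

**Proposition 4.** *For uniform baskets of size $s\ge2$, if $t\le N/s$ and $M=o(N(N/t)^{s/2-1})$, then with high probability every set of at most $t$ rows of $A$ is linearly independent.*

*Proof.* In a minimal dependent set of $f$ rows, each product that occurs does so at least twice. These rows therefore lie within $v=\lfloor sf/2\rfloor$ products. The probability that such rows exist is at most

$$\binom Mf\binom Nv(v/N)^{sf}\le\big(CMf^{s/2-1}N^{-s/2}\big)^f,$$

where $C=C(s)$. The sum over $2\le f\le t$ is $o(1)$. ∎

Thus Theorem 3 is within a factor $O(N^{1/(2t)}\log N)$ of the sample size needed for relations of length $O(t)$ to exist. This is not a lower bound for all efficient algorithms.

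### 3.3 A substitute for the Signature Condition

Both proofs rest on the next lemma.

**Lemma 5.** *Assume Condition 1(a) and $1\le t\le N/(2s)$. There is $C=C(s,\Lambda)$ such that a sample of*

$$m\ge CN^{1+1/(2t)}(N/t)^{s/2-1}\log N$$

*baskets has the following property with high probability. For all products $a\ne b$, it contains distinct baskets $G_1,\dots,G_{2t}$ of size $s$ with*

$$1_{G_1}-1_{G_2}+\dots+1_{G_{2t-1}}-1_{G_{2t}}=e_a-e_b. \tag{5}$$

We use the spread lemma in the following form.

**Spread lemma [4].** *There is an absolute constant $C_0$ with this property. Let $\mathcal G$ be a random subset of a finite set $X$, with $|\mathcal G|\le k$ and $\Pr(F\subseteq\mathcal G)\le\rho^{|F|}$ for all $F\subseteq X$. Let $0<\gamma<1$. Keep each element of $X$ independently with probability at least $C_0\rho\log(2k/\gamma)$. With probability at least $1-\gamma$, the kept set contains a possible value of $\mathcal G$.*

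Bell states this for families that are not $\rho$-small. The possible values of $\mathcal G$ form such a family, because every cover $\mathcal C$ of them satisfies $\sum_{F\in\mathcal C}\rho^{|F|}\ge1$.

*Proof of Lemma 5.* Fix $a\ne b$, and let $X$ be the collection of $s$-element subsets of $[N]$.

**A random solution of (5).** Start with the path on nodes $1,\dots,2t$. Add $s-2$ independent uniform perfect matchings between the odd and the even nodes, keeping parallel edges. Label the $st-1$ edges by a uniform injection into $[N]\setminus\{a,b\}$.

Let $G_i$ be the set of labels at node $i$, with $a$ added to $G_1$ and $b$ added to $G_{2t}$. Each $G_i$ has $s$ elements. The sets are distinct, since no two nodes share two path labels and each of $a,b$ occurs once. Every edge joins an odd node to an even node, so (5) holds. Put $\mathcal G=\{G_1,\dots,G_{2t}\}$.

**Its spread.** Fix $F\subseteq X$ with $1\le f=|F|\le2t$. Each node has $s$ slots: a left path slot, a right path slot, and one slot for each matching. The products $a$ and $b$ fill the outer path slots. There are $(s!)^f$ ways to assign the products of each member of $F$ to slots. Fix an assignment that can occur.

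The assignment determines which members of $F$ are consecutive on the path, and so divides $F$ into maximal runs. Let $c$ be the number of runs containing neither $a$ nor $b$. The other runs have fixed positions, so $F$ has at most $(2t)^c$ placements on the nodes.

A run of $k$ nodes uses $k+1$ path products, counting $a$ and $b$. Hence the path slots contain $f+c-\iota$ distinct products other than $a,b$, where $\iota=1$ if $f=2t$ and $\iota=0$ otherwise.

Let $m_g\le f/2$ be the number of pairs in $F$ that share their product in the slot of matching $g$. That slot contains $f-m_g$ distinct products. We use the inequality $n(n-1)\cdots(n-k+1)\ge(n/e)^k$. For a given placement, matching $g$ contains the required pairs with probability at most $(e/t)^{m_g}$. Given the matchings, $k$ specified products label specified edges with probability at most $(e/(N-2))^k$.

Multiplying these bounds, each assignment contributes at most

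$$O(1)^f\,(t/N)^c\,(N/t)^{\sum_gm_g}\,N^{\iota-(s-1)f}.$$

Now $\sum_gm_g\le(s/2-1)f$ and $\iota\le f/(2t)$. Therefore $\Pr(F\subseteq\mathcal G)\le\rho^f$ with

$$\rho=C'(s)\,N^{1-s+1/(2t)}(N/t)^{s/2-1}=O(N^{-1/2}).$$

**Sampling.** Draw a Poisson number of baskets with mean $m/2$. With high probability this number is at most $m$. The elements of $X$ then appear independently, each with probability at least $1-\exp(-m/(2\Lambda N^s))$. For large $C$ this exceeds $C_0\rho\log(4tN^3)$. Apply the spread lemma with $\gamma=N^{-3}$ and take a union bound over $a,b$. ∎

### 3.4 Proof of Theorem 2

Put $h=2st+3$. Call a basket *small* if it has at most $h$ products, and *large* otherwise. We write $x\approx x'$ when $|x-x'|$ is bounded in terms of $s$ and $t$ alone. These bounds do not depend on $K$. We take $K\ge8th$ and enlarge it once more at the end. Constants in $O(\cdot)$ may depend on $s,t,\Lambda$.

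Hypothesis (3) permits coincidences such as $2p_1=p_2+p_3$. The next lemma limits their number.

**Lemma 6.** *Fix $1\le n\le K/2$, signs $\sigma_1,\dots,\sigma_n$, and an interval $J$ of length $O(1)$. To a tuple $(j_1,\dots,j_n)\in[N]^n$ associate $z=\sum_i\sigma_ie_{j_i}$.*

1. *Only $O(1)$ vectors $w\in\{0,\pm1\}^N$ with at most $n$ nonzero entries have $\langle w,p\rangle\in J$.*
2. *Only $O(N^{\lfloor(n-1)/2\rfloor})$ tuples have $z\ne0$ and $\langle z,p\rangle\in J$.*
3. *A given $z$ arises from $O(N^{(n-\|z\|_1)/2})$ tuples.*

*Proof.* By subdivision, assume $J$ has length at most $1$.

(1) Two distinct such vectors must have opposite nonzero signs in some coordinate. Otherwise their difference lies in $\{0,\pm1\}^N$ and contradicts (3). The subcubes of $\{\pm1\}^N$ that agree with these vectors on their supports are therefore disjoint. Each has measure at least $2^{-n}$, so there are at most $2^n$ of them.

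(2) Fix the partition of the $n$ positions into classes of equal indices. Suppose first that some class does not have size two. Then at most $\lfloor(n-1)/2\rfloor$ classes have size two or more. Choose their indices freely. By part 1, the singleton classes can then be filled in $O(1)$ ways.

If every class has size two, then $z=2w$ with $0\ne w\in\{0,\pm1\}^N$. There are $O(1)$ choices of $w$, and at most $n/2-1$ classes remain free.

(3) Cancel pairs of positions that have equal indices and opposite signs. There are $(n-\|z\|_1)/2$ such pairs, and $z$ determines the remaining indices up to order. ∎

By Condition 1(b), a small basket $B$ has probability $O(N^{-|B|})$. For a uniform basket of size $k>h$, condition on a random $k-h$ of its products. The remaining $h$ products are uniform among at least $N/2$ products. Lemma 6(1) therefore gives, for every fixed $x$,

$$\Pr(p(B)\approx x)=O(N^{-s}),\qquad\Pr(B\text{ is large},\ p(B)\approx x)=O(N^{-h}). \tag{6}$$

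**Step 1: the scale.** Let $T^*$ be the first time a basket repeats. Every basket has probability $O(N^{-s})$, so $T^*\ge N^{s/2}/\log N$ with high probability.

Put $n=\lceil N^{s/2}\log N\rceil$. With high probability the first $n$ draws include $\Omega(n)$ baskets of size $s$. If these are distinct, the next $n$ draws miss them all with probability $\exp(-\Omega(n^2N^{-s}))=o(1)$. Hence $T^*\le2n$ with high probability.

Distinct small baskets have totals more than $4$ apart. By (6), with high probability no large basket among the first $2n$ has a price within $8$ of another of these baskets. So $T=T^*$ with high probability.

We analyse the later steps with $T^*$ in place of $T$. It is a stopping time that does not depend on the noise, so the later baskets are independent with law $\mu$. Condition on a value of $T^*$ in the range above. Then

$$m^{2t}=N^{st+1.05+o(1)}. \tag{7}$$

Each batch is large enough for Lemma 5, and Steps 1–5 read fewer than $N^{s/2+\varepsilon}$ totals.

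**Step 2: the differences.** A signed sum has error at most $4t$. By Lemma 5, with high probability $L$ contains every integer within $1/2$ of a difference $p_a-p_b$. Lemma 6(1) then gives $|L|=\Omega(N^2)$.

Define $L^+$ like $L$, but with noiseless signed sums and tolerance $2r$. It contains $L$, is symmetric about zero, and depends only on the baskets of the three batches. Let $D$ be the set of integers within $2r$ of some $p_a-p_b$ with $a\ne b$. Put $E=L^+\setminus D$. We claim that with high probability

$$|E|\le N^{5/4}. \tag{8}$$

A nonzero $x\in E$ comes from three signed sums of basket indicators, $z^1,z^2,z^3$, one from each batch. Their prices are within $4r$ of one another. Each such vector accounts for $O(1)$ integers $x$. There are three cases.

*A large basket is used.* By (6), the expected number of pairs of signed sums from different batches that use a large basket and have nearby prices is $O(m^{4t}N^{-h})=o(1)$.

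*All baskets are small and two of the vectors differ.* These two vectors use $4t$ baskets, with $n\ge4st$ items in all. Summing over the basket sizes and applying Lemma 6(2), the expected number of such pairs is

$$O\Big(m^{4t}\max_{n\ge4st}N^{-n+\lfloor(n-1)/2\rfloor}\Big)=O(m^{4t}N^{-2st-1})=N^{1.1+o(1)}.$$

*All baskets are small and $z^1=z^2=z^3=z$.* Put $k=\|z\|_1\le2th$ and $d=|\sum_jz_j|$. A signed sum equal to $z$ uses at least $2st+d$ items. By Lemma 6(3) and (7), one batch produces $z$ with probability at most $N^{1.05-(k+d)/2+o(1)}$. The batches are independent, so the expected number of such $z$ with given $k,d$ is at most

$$N^{k+3.15-3(k+d)/2+o(1)}.$$

For $k\ge4$ this is at most $N^{1.15+o(1)}$. The same bound holds for $k=3$, where $d\ge1$. It holds for $k=2$, where $x\notin D$ forces $d=2$. Only $O(N)$ vectors have $k\le1$.

Markov's inequality now proves (8). In particular, $|L^+|=O(N^2)$.

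**Step 3: the anchors.** Condition on all baskets and noise, so that only the anchors are random. Define $Q_1^+\supseteq Q_1$ and $Q^+\supseteq Q$ from the same anchors, with $L^+$ in place of $L$. For each element of $D$, fix one pair of products that witnesses its membership.

With high probability $x_1\in D$. Let $(a,b)$ be its pair. Say that $x\in D$ has *type I* if its pair is $(c,b)$ for some $c$. Otherwise, say that it has *type II* if its pair is $(a,d)$ for some $d$.

Each $x\in Q_1^+$ gives a triple $(x_1,x,x')\in D\times L^+\times L^+$ with $x\approx x_1+x'$. We count these triples over all choices of $x_1$.

- If $x,x'\in E$, there are $O(|E|^2)=O(N^{5/2})$ triples.
- If exactly one of $x,x'$ lies in $E$, fix it. The other two elements give a tuple of four products. By Lemma 6(2), $O(N)$ tuples have $z\ne0$. The $O(N^2)$ tuples with $z=0$ occur only when the fixed element is $\approx0$. This gives $O(N|E|+N^2)$ triples.
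- If $x,x'\in D$, we have a tuple of six products, and $O(N^2)$ of these have $z\ne0$. If $z=0$, then $e_c-e_d=(e_a-e_b)+(e_f-e_g)$, where $(c,d)$ and $(f,g)$ are the pairs of $x$ and $x'$. This forces $d=b$ or $c=a$, so $x$ has a type.

Since $|L|=\Omega(N^2)$, the expected number of elements of $Q_1^+$ with no type, on the event $x_1\in D$, is $O(N^{1/2})$. With high probability there are at most $N^{2/3}$.

The set $Q_1$ contains every integer within $1/2$ of a number $p_j-p_b$ or $p_a-p_j$. So $|Q_1|\ge N$, and $x_2$ has a type with high probability.

Next, count pairs of elements of opposite types whose difference is within $3r$ of $L^+$. Such a difference is $\approx\pm(p_c+p_d-p_a-p_b)$, with $a,b$ fixed. By Lemma 6(2) with $n=2$, only $O(|E|)$ pairs have a difference near $E$. With $n=4$, only $O(N)$ pairs have a difference near $D$. In both applications $z\ne0$, because its entries sum to $2$.

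Thus $Q^+$ retains $O(N^{1/4})$ elements of the type opposite to that of $x_2$ in expectation, and at most $N^{2/3}$ with high probability.

If $x_2$ has type I, put $(W,W^+,o)=(Q,Q^+,b)$. If it has type II, put $(W,W^+,o)=(-Q,-Q^+,a)$. With high probability:

- **(P1)** for every $j$, the set $W$ contains an integer within $1/2$ of $p_j-p_o$;
- **(P2)** apart from at most $2N^{2/3}$ *exceptional* elements, every element of $W^+$ is within $2r$ of some $p_j-p_o$.

The noise may make the anchors depend on later baskets. However, $W^+$ and $o$ are determined by the anchors and the baskets of the three batches. In the next two steps we condition only on the baskets read so far. We bound errors by a union bound over all $O(N^4)$ anchor pairs in $(L^+)^2$ that satisfy (P2).

**Step 4: the offset.** With high probability, at least $R$ of the new baskets have size $s$. By (P1), the choice $Q'=W$, with $\theta$ an integer nearest to $sp_o$, then passes the test.

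Call a choice *false* if it uses the opposite orientation or has $|\theta-sp_o|>r'$. Fix a false choice, and let $Z=\pm W^+$ have its orientation. A transaction can vote for it only if $p(B)$ is within $s+5$ of $\theta+sZ$. We show that this has probability $O(N^{-1/3})$.

There are $O(N^{s-1/3})$ sums that use an exceptional element, and by (6) they contribute $O(N^{-1/3})$. Large baskets contribute $O(N^{s-h})$.

In the remaining case, the price of $z=1_B\mp(e_{j_1}+\dots+e_{j_s})$ lies in a fixed bounded interval. Here $z\ne0$, since $z=0$ would force the correct orientation and $|\theta-sp_o|\le2rs+s+5=r'$. By Lemma 6(2), baskets of size $k\ge s$ contribute $O(N^{-k+\lfloor(k+s-1)/2\rfloor})=O(N^{-1})$.

Given one basket, there are $O(N^s)$ choices for which it can vote. So the probability that any false choice receives $R$ votes is

$$O\big(N^4\,(\log N)^R\,N^s\,N^{-(R-1)/3}\big)=o(1).$$

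Hence $Q'=W$ and $|\theta-sp_o|\le r'$. For each anchor pair this leaves $O(1)$ possible values of $\theta$.

**Step 5: pruning.** This step reads $N^{1+\varepsilon/2+o(1)}$ totals. The integer in (P1) for product $j$ receives a vote from every basket of size $s$ that contains $j$. Such baskets have total probability $\Omega(1/N)$. By a Chernoff bound, all $N$ of these integers are kept with high probability.

Now fix $\theta$ and $x\in W^+$. A vote for $x$ requires $p(B)$ to be $\approx$ an element of $\theta+x+(s-1)W^+$. By (6), sums that use an exceptional element contribute probability $O(N^{s-4/3}N^{-s})=O(N^{-4/3})$. Sums that repeat a product contribute $O(N^{-2})$, and so do large baskets.

In the remaining case there is a set $U$ of $s-1$ products such that $w=1_B-1_U$ has $\langle w,p\rangle\approx x+p_o$. By Lemma 6(1), there are $O(1)$ possible vectors $w$. If $w$ has at least two positive entries, then the small basket $B$ contains two specified products, which has probability $O(N^{-2})$. Otherwise, since $|B|\ge s$, we have $w=e_j$ for some $j$, and $x+p_o\approx p_j$.

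So unless $x+p_o\approx p_j$ for some $j$, each transaction can vote for $x$ with probability only $O(N^{-4/3})$. Since $\varepsilon\le1/5$, the probability of $R$ votes is $O(N^{-R/5})$. There are $O(N^5)$ choices of anchors, $\theta$ and $x$, and $R\ge36$. With high probability no such $x$ is kept.

**Steps 6 and 7: the output.** We have shown that, for some $C_*=C_*(s,t)$, every number formed in Step 6 is within $C_*$ of a price, and every price is within $C_*$ of such a number. Take $K>4C_*$. By (3), the prices are more than $K$ apart. Cutting at gaps larger than $K/2$ therefore gives exactly one piece per product. This proves part 1.

The true basket $B_i$ passes the test in Step 7. Any set $B$ that passes it has

$$|p(B)-p(B_i)|\le SK/4+(2+SK/4)+2\le SK.$$

Under the hypothesis of part 2, this forces $B=B_i$. The running times were established in Section 2.3. ∎

### 3.5 Proof of Theorem 3

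**The column space.** Apply Lemma 5 to the whole sample, and fix an observed basket $B_0$ of size $s$. For every product $a$,

$$se_a=1_{B_0}+\sum_{b\in B_0}(e_a-e_b).$$

So with high probability there are vectors $v_a\in\mathbb Z^M$ with

$$A^{\mathsf T}v_a=se_a,\qquad\|v_a\|_1\le3st. \tag{9}$$

In particular, $A$ has rank $N$.

If $u\in\mathcal U$, then $\|A^{\mathsf T}u\|_1\le S\ell$ and $|\langle A^{\mathsf T}u,p\rangle|\le4\ell$. For $K\ge16sS^2$, hypothesis (4) gives $A^{\mathsf T}u=0$. Thus $V$ contains the column space of $A$.

Conversely, for each transaction $i$, the vector $se_i-\sum_{a\in B_i}v_a$ lies in $\ker A^{\mathsf T}$ and has $\ell_1$-norm at most $\ell$. It therefore belongs to $\mathcal U$. Every $x\in V$ then satisfies $x_i=\sum_{a\in B_i}\langle v_a,x\rangle/s$ for all $i$. Hence $V$ is the column space of $A$, and $\hat N=N$.

**A rank estimate.** There is $c=c(s,\Lambda)>0$ such that every $f\in\mathbb R^N$ with $w\ge1$ nonzero entries satisfies

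$$\Pr(f(B)\ne0)\ge cw/N. \tag{10}$$

To see this, use Condition 1(a) and count sets of size $s$.

- If $w\le N/2$, take the sets that meet the support of $f$ exactly once.
- If $w>N/2$ and some value occurs at least $N/2$ times, that value is nonzero. Take the sets on which $f$ has this value.
- Otherwise, any $s-1$ products can be completed in at least $N/2-s$ ways to a set with nonzero sum.

Put $C_1=12/c$ and $n=\lceil C_1N\log N\rceil$, and draw $n$ independent baskets. Call $f\ne0$ a *minimal solution* if $f(B)=0$ for all of them and its support is inclusion-minimal with this property.

If such an $f$ has a given support of size $w$, then some $w-1$ of the baskets determine it up to scale. The other baskets are independent of these. By (10), a minimal solution with $w$ nonzero entries exists with probability at most

$$N^wn^{w-1}(1-cw/N)^{n/2}\le N^{-3w}. \tag{11}$$

After decreasing $c$ if necessary, (10) and (11) also hold on the products other than $j$, for baskets conditioned to omit $j$.

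**Every column is recorded.** For large $K$ we have $M\ge2n$, and with high probability each column of $A$ has at most $2\Lambda M/N$ ones. Given such an $A$, the set $I$ avoids all purchases of $j$ with probability at least $(1-4\Lambda/N)^n\ge N^{-5\Lambda C_1}$.

Now choose $n$ rows uniformly from those that omit $j$. Given the set of such rows, their baskets are independent with the conditioned law. By (11), the chosen rows fail to span $e_j^\perp$ with probability at most $2N^{-3}$. By Markov's inequality, with high probability $A$ is such that this failure probability is at most $1/2$ for every $j$.

Each trial then records column $j$ with probability at least $N^{-5\Lambda C_1}/2$. With $C_2=\lceil5\Lambda C_1\rceil+1$, all columns are recorded with high probability.

**Only columns are output.** In any one trial, the sampled baskets are independent with law $\mu$. By (11) and a union bound over the $N^{C_2}$ trials, with high probability every recorded vector is $Af$ for some $f$ with at most $C_2$ nonzero entries.

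For a set $U$ of at most $C_2$ products and $j\in U$, a basket meets $U$ in exactly $\{j\}$ with probability $\Omega(1/N)$. Since $M\ge KN\log N$, for large $K$ such a basket is observed for all $U$ and $j$ with high probability.

This has two consequences. First, no column's support contains that of another. Second, if a recorded vector $Af$ is binary, then every nonzero entry of $f$ equals $1$. Each recorded vector is thus a sum of columns with disjoint supports, and the minimal ones are exactly the columns. Hence $\hat A=A$ up to relabelling.

**The prices.** The true $p$ is feasible in Step 3, so $\|A(\hat p-p)\|_\infty\le4$. By (9),

$$s|\hat p_a-p_a|=|\langle v_a,A(\hat p-p)\rangle|\le12st .$$

This gives the stated error for $K\ge12$. ∎

## 4 CONCLUSION

Under Condition 1, prices can be recovered from $N^{s/2+\varepsilon}$ noisy totals in polynomial time, although no product is ever sold alone. Only sets of constant size need to be separated, by a constant multiple of the noise. For bounded baskets and prices separated on longer multisets, more time reduces the number of totals to $O(N\log N)$.

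Two questions remain. The first is whether the exponent $s/2$ is necessary for every polynomial-time algorithm at $O(\log N)$ bits of precision. The second is whether the whole tradeoff of Theorem 3 holds when only subsets, and not multisets, are separated.
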